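# Loops in Link Vicinity Graphs of Random Regular Graphs: A Sharp Radius Bound for Extended Persistence

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan et al. (2025) describe a candidate link by the extended persistence diagram of the intersection of the $k$-hop neighborhoods of its endpoints. They choose extended persistence because it records loops. We determine the radius at which this intersection first contains a loop, for a uniformly random pair of nodes in a random $r$-regular graph with $n$ nodes and fixed $r\ge3$. The radius is $\log_{r-1}n-\log_{r-1}\log n+O(1)$, asymptotically twice the radius in the known guarantee for single nodes. Before this window, the loop part of the diagram is empty with high probability for every filter function, including learned ones. Inside the window, the number of loops has a Poisson limit whose mean we give in closed form. The mean becomes infinite when $(r-1)^k\log_{r-1}(n)/n$ reaches $\sqrt2\ln(1+\sqrt2)/(1+\sqrt{r-1})$. We also show that, in this window, no filter function separates independent samples by their loop diagrams asymptotically better than the sum of the two hop distances.

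**Keywords:** Extended Persistent Homology, Link Prediction, Vicinity Graph, Random Regular Graph, Lower Bound

## 1. Introduction

Message passing does not detect the cycles of a graph, so it is natural to supply them as features. Yan et al. (2025) do this locally. They extract a *vicinity graph* around a node or a pair of nodes, filter it by a distance function, and pass its extended persistence diagram (EPD) to a graph neural network. Unlike ordinary persistence, the EPD gives each loop a finite lifetime.

The cost of such a feature depends on the radius $k$. The vicinity graph of a node is its $k$-hop ball, and Theorem 4 of Yan et al. (2025) states that radius about $\frac12\log_{r-1}n$ suffices to distinguish most $r$-regular graphs. The vicinity graph of a link is the *intersection* of two balls. No corresponding radius is given for links.

One might expect the same answer, since two typical balls begin to meet at radius $\frac12\log_{r-1}n$. We prove that the intersection has no loops until about twice that radius. In a random regular graph of fixed degree, it remains a forest until each ball holds on the order of $n/\log n$ nodes. By then the intersection itself has on the order of $n/\log^2n$ nodes on average.

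**Expressiveness.** The number of loop points in an EPD is the first Betti number of the underlying graph. We find its limiting distribution at every radius, so the lower bound is exact.

**Learnability.** The Betti number does not depend on the filter function. The bound therefore covers curvature-based, spectral and end-to-end learned filters alike.

For random regular graphs of fixed degree $r\ge3$, our contributions are the following.

- We prove a Poisson limit law, with an explicit critical constant, for the number of loops in the vicinity graph of a random pair.
- For the hop-distance filter, we locate these loops in the diagram. In the critical window, this filter is asymptotically optimal for separating independent samples by their loop diagrams.
- We extend the lower bound to held-out edges. We also give a modified vicinity graph, of polylogarithmic expected size, that has a loop at about half the radius.

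The lower bounds concern typical pairs and the loop part of the diagram. They do not say that its connected-component part is uninformative.

**Outline.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the results and derives them from one limit theorem. That theorem is proved in Appendix A.

## 2. Related Works

### 2.1 Subgraphs for link prediction

Zhang and Chen (2018) represent a link by the union of two balls. Teru et al. (2020) start from the intersection. Yan et al. (2021) introduced the EPD of the intersection, and Yan et al. (2025) added expressiveness results and learned filters. You et al. (2024) also predict links from the persistence of local subgraphs. To our knowledge, the radius at which the intersection acquires cycles has not been determined before, even to leading order.

### 2.2 Local structure of random graphs

Bollobás (1982) distinguished the nodes of a random regular graph by their distance sequences up to radius $(\frac12+\epsilon)\log_{r-1}n$. His argument underlies the guarantees of Feng et al. (2022) and Yan et al. (2025). Mossel and Sun (2015) found the radius needed to reconstruct the graph from its balls, which has the same leading constant. Tian and Wang (2019) proved a central limit theorem for the first Betti number of the layer-1 subgraph of a node in $G(n,p)$ and related it to the EPD. These results concern balls around one root.

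For two roots, Benjamini et al. (2011) studied geodesics and almost geodesic cycles through a pair of nodes. Such cycles contain the roots, so they leave the intersection of the balls at the radii considered here.

Our proof borrows several tools. The variance bound for nonbacktracking walks follows Lubetzky and Peres (2016). Conditioning on half-edge types produces a colored configuration model, as in Bordenave and Caputo (2015). Raising the midpoint of a same-level edge by $\frac12$ is the refinement used by Tian and Wang (2019). The generating function for peaks of permutations is classical (Entringer, 1969), and we rederive the case we need.

## 3. Preliminaries

### 3.1 Vicinity Graphs and Loop Diagrams

Let $d$ be the hop distance in a graph $G$, and let $V_u^k=\{w:d(u,w)\le k\}$. The vicinity graph $G_{uv}^k$ is the subgraph induced on $V_u^k\cap V_v^k$.

Let $f$ be a real function on the nodes of a graph $H$. Extended persistence runs through the sublevel sets of $f$, and then takes homology relative to its superlevel sets (Cohen-Steiner et al., 2009). The *loop diagram* consists of the one-dimensional classes that are born in the first phase and die in the second. Each of its points has birth value at least its death value.

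A graph has no 2-cells. Hence the classes born by value $b$ and dead by value $a$ are exactly the cycles supported in both $\{f\le b\}$ and $\{f\ge a\}$. For every interval $I$ this gives

$$\#\{\text{loop points in }I\times I\}=\beta_1\big(H[f^{-1}(I)]\big).\tag{1}$$

In particular, the loop diagram has $\beta_1(H)$ points for every filter function.

### 3.2 Random Regular Graphs

Fix $r\ge3$, and let $n\to\infty$ with $rn$ even. The graph $G$ is uniform among simple $r$-regular graphs on $n$ nodes. Unless stated otherwise, $u$ and $v$ are independent uniform nodes. We write $\mathbb P$ for this law, and "whp" means with probability $1-o(1)$. For a radius $k=k(n)$, put

$$q=r-1,\qquad L=\log_qn,\qquad \delta=q^k/n,\qquad x_n=\delta L.$$

In the *configuration model*, each node has $r$ half-edges, and these are paired uniformly. We write $\mathbb P^*$ and $\mathbb E^*$ for this model. We use three published facts.

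- **(F1)** $\mathbb P$ is $\mathbb P^*$ conditioned on simplicity, an event with probability bounded away from zero. Thus $\mathbb P\le C_r\mathbb P^*$ (Bollobás, 1980).
- **(F2)** Suppose a function of a uniform pairing of $M$ points changes by at most $c$ when two pairs are switched. Then it deviates from its mean by $t$ or more with probability at most $2\exp(-t^2/(Mc^2))$ (Wormald, 1999, Theorem 2.19).
- **(F3)** For some $c>0$, whp every adjacency eigenvalue of $G$ except the largest has absolute value at most $2\sqrt q+n^{-c}$ (Huang and Yau, 2024).

## 4. Loops in Link Vicinity Graphs

### 4.1 The radius at which loops appear

Define

$$\zeta=\sqrt2\,\ln(1+\sqrt2),\qquad x_c=\frac{\zeta}{1+\sqrt q},\qquad D(z)=e^z\sinh\frac{\zeta-z}{\sqrt2},$$

and

$$\Lambda(x)=-\tfrac12\ln\Big[D\big((1+\sqrt q)x\big)\,D\big((1-\sqrt q)x\big)\Big]\qquad(0\le x<x_c).$$

Set $\Lambda(x)=\infty$ for $x\ge x_c$. By the series (5) in the appendix, $\Lambda$ increases continuously from $0$ to $\infty$ on $[0,x_c)$, and $\Lambda(x)=rx^2/4+O(x^3)$. Convergence to $\mathrm{Poisson}(\infty)$ will mean divergence to infinity in probability.

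**Theorem 1.** *Fix $r\ge3$ and suppose $x_n\to x\in[0,\infty]$. For every filter function, the number of points in the loop diagram of $G_{uv}^k$ converges in distribution to $\mathrm{Poisson}(\Lambda(x))$.*

Thus $G_{uv}^k$ is a forest whp if and only if $k-(L-\log_qL)\to-\infty$. It contains a loop whp if and only if $\liminf x_n\ge x_c$. For $x<x_c$,

$$\mathbb P(G_{uv}^k\text{ is a forest})\longrightarrow e^{x}\sqrt{\frac{\cosh\big(\sqrt2(\zeta-x)\big)-\cosh\big(\sqrt{2q}\,x\big)}2}.$$

When $0<x<\infty$, Lemma 7 gives $|V_w^k|=\Theta(n/L)$ whp for each node $w$. The expected number of nodes of $G_{uv}^k$ is then $n^{-2}\sum_w\mathbb E|V_w^k|^2=\Theta(n/L^2)$.

Theorem 1 follows from a finer statement about the *hop-distance filter* $f(w)=d(u,w)+d(v,w)$, with distances measured in $G$.

**Theorem 2.** *Fix $r\ge3$ and suppose $x_n\to x\in(0,\infty)$. Let $I\subseteq\mathbb R$ be a fixed interval, and let $y$ be the length of $I\cap[1,2]$. For the hop-distance filter on $G_{uv}^k$, the number $N_I$ of loop points with both coordinates in $L\cdot I$ converges in distribution to $\mathrm{Poisson}(\Lambda(xy))$.*

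The proof is in Appendix A, and its outline explains the scale. Follow the two distances around a cycle. The number of cycles grows exponentially with their length. The probability of lying in both balls decays at exactly the same exponential rate. What remains is a factor of order $\delta$ for each local maximum of either distance, and about $L$ choices for each local minimum. The relevant parameter is therefore $\delta L$.

*Proof of Theorem 1.* The number of points is $\beta_1(G_{uv}^k)$. For $0<x<\infty$, apply Theorem 2 with $I=\mathbb R$.

For the other cases, note that $\beta_1(G_{uv}^k)$ is nondecreasing in $k$. Given $a>0$, choose $k'$ with $q^{k'}L/n\in[a,qa)$, and apply Theorem 2 along subsequences on which this quantity converges. If $x=0$, then $k\le k'$ eventually, so the probability of a loop is at most $\Lambda(qa)+o(1)$. Now let $a\to0$. If $x=\infty$, take $a=x_c$ and use $k\ge k'$. ∎

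### 4.2 Fixed and learned filter functions

**Corollary 3.** *Fix $r\ge3$, suppose $x_n\to x\in[0,\infty)$, and take two independent samples of $(G,u,v)$. For any choice of filter functions, their loop diagrams coincide with probability at least $e^{-2\Lambda(x)}-o(1)$. For the hop-distance filter, this probability tends to $e^{-2\Lambda(x)}$.*

*Proof.* Both diagrams are empty with probability $e^{-2\Lambda(x)}+o(1)$. This proves the first claim and settles $x=0$. Now use the hop-distance filter.

Suppose $0<x<x_c$. Partition $\mathbb R$ into finitely many intervals $[a,a')$, each meeting $[1,2]$ in length at most $\epsilon$, where the two outer intervals are unbounded. If the smallest death value lies in $L\cdot[a,a')$, then $N=N_{[a,\infty)}$ exceeds $N'=N_{[a',\infty)}$. Since $N\ge N'$ always, for every integer $M$,

$$\mathbb P(N\ne N')\le\mathbb P(N>M)+\mathbb E\min(N,M)-\mathbb E\min(N',M).$$

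Let $n\to\infty$ and then $M\to\infty$. By Theorem 2, the right side tends to the difference of the two Poisson means. This difference is uniformly small for small $\epsilon$. So the largest atom of the smallest death value tends to zero, and two independent diagrams are nonempty and equal with probability $o(1)$.

Suppose $x\ge x_c$. Choose $I$ with $\Lambda(xy)$ finite but arbitrarily large. Equal diagrams have equal $N_I$. The probability that two independent Poisson variables agree tends to zero as their common mean grows. ∎

### 4.3 Held-out links and a modified vicinity graph

A random pair models a negative example in link prediction. A positive test example is an edge that is removed before its feature is computed. The lower bound holds for these too.

**Proposition 4.** *Fix $r\ge3$, suppose $x_n\to0$, and let $uv$ be a uniformly random edge of $G$. Whp the $k$-hop vicinity graph of $(u,v)$ is a forest in $G-uv$, and in every spanning subgraph of $G-uv$.*

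*Proof.* Orient $uv$ at random, and choose an independent uniform oriented edge $ab$. With probability $1-O(\delta)$, both $a$ and $b$ are at distance more than $k+1$ from $\{u,v\}$. In that case $G'=G-uv-ab+ua+vb$ is simple and $r$-regular. The vicinity graph in $G-uv$ is then a subgraph of the one in $G'$.

Each triple $(G',u,v)$ arises from at most $r^2$ tuples $(G,u,v,a,b)$, and each graph has $(rn)^2$ choices of two oriented edges. So each triple arises with at most its probability under $\mathbb P$, and Theorem 1 applies. Deleting further edges only shrinks the vicinity graph. ∎

The obstruction comes from bounding the two distances separately. Bounding their sum removes it.

**Proposition 5.** *Fix $r\ge3$ and let $k=\lceil L/2+2\log_qL\rceil$. For a random pair $(u,v)$, the subgraph induced on $\{w:d(u,w)+d(v,w)\le2k\}$ lies inside $V_u^k\cup V_v^k$, has $O(L^5)$ nodes in expectation, and contains a cycle whp.*

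*Proof.* The containment is immediate. The expected size is $O(\sum_{i+j\le2k}q^{i+j}/n)=O(L^5)$.

Given $u$ and a graph satisfying (F3), the number of nonbacktracking walks of length $2k$ from $u$ to $v$ has mean $\Theta(L^4)$. By Lemma 6 its variance is $O(L^6)$. Whp there are at least two such walks, and both lie in the subgraph. A forest has at most one nonbacktracking walk between two given nodes. ∎

## 5. Conclusion

On random regular graphs of fixed degree, the vicinity graph of a typical link has no loops until its radius is about twice that of the node-level guarantee. We have determined the transition exactly. Changing the filter function cannot move it, while changing the vicinity graph can. The results are asymptotic and do not cover graphs with strong clustering or heavy-tailed degrees.

## Appendix A. Proof of Theorem 2

Throughout, $x_n\to x\in(0,\infty)$, so $\delta=\Theta(1/L)$ and $k=L-\log_qL+O(1)$. Lemma 6 does not use this assumption. Let $H$ be the subgraph of $G_{uv}^k$ induced on $\{f\in L\cdot I\}$. By (1), we must prove that

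$$\beta_1(H)\Longrightarrow\mathrm{Poisson}(\Lambda(xy)).$$

We bound the expected number of all cycles of $H$ on a likely event. We then prove a Poisson limit for a family of cycles that accounts for nearly all of that expectation. All walks below are nonbacktracking.

### A.1 Walks and spheres

**Lemma 6.** *Let $G$ satisfy the bound in (F3), let $\omega$ be a real function on half-edges, and let $1\le j\le2L$. Let $Y_j(v)$ count the walks of length $j$ ending at $v$, each weighted by $\omega$ of its first half-edge. For uniform $v$,*

$$\operatorname{Var}Y_j(v)=O\big(L^2q^j\|\omega\|_2^2/n\big).$$

*Proof.* With $A$ the adjacency matrix, $Y_{j+1}=AY_j-qY_{j-1}$ for $j\ge2$. Also $\|Y_1\|_2,\|Y_2\|_2=O(\|\omega\|_2)$. For a nontrivial eigenvalue $\mu$, both roots of $t^2-\mu t+q$ have modulus at most $\sqrt q(1+O(n^{-c/2}))$. So the coefficient of $Y_j$ on a corresponding eigenvector is $O(jq^{j/2})$ times the larger of those of $Y_1$ and $Y_2$. Sum the squares and divide by $n$. ∎

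Let $S_t(w)$ be the set of nodes at distance $t$ from $w$. Among the half-edges at these nodes, let $B_t(w)$ be those leading to $S_{t-1}(w)$, and let $F_t(w)$ be the others. Always $|F_t(w)|\le rq^t$ and $|B_t(w)|\le rq^{t-1}$.

*Stage $t$* of the exploration from $w$ reveals the partners of all half-edges in $F_t(w)$. Let $\Delta_j(w)$ be the number of walks of length at most $j$ from $w$, minus $|V_w^j|$.

**Lemma 7.** *For $j\le k+3$, we have $\mathbb E^*\Delta_j(w)=O(q^{2j}/n)$.*

*Proof.* Let $c_t$ count the pairs revealed in stage $t$ that lead to an already discovered node. Only $o(n)$ half-edges are revealed in total, so $\mathbb E^*c_t=O(q^{2t}/n)$. The deficit $\lambda_t=rq^{t-1}-|S_t(w)|$ satisfies $\lambda_1\le2c_0$ and $\lambda_{t+1}\le q\lambda_t+2c_t+c_{t-1}$. Hence $\mathbb E^*\lambda_t=O(q^{2t}/n)$. Finally, $\Delta_j(w)=\sum_{t=1}^j\lambda_t$. ∎

Let $Z_\ell$ count the walks of length $\ell$ from $u$ to $v$. Put $\bar Z_\ell=rq^{\ell-1}/n$, which for $\ell\ge1$ is its mean over $v$. Let $\mathcal G$ be the event that the following hold.

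- **(G1)** $G$ is simple and $d(u,v)>k$.
- **(G2)** $|S_i(u)|\ge(1-L^{-1/2})rq^{i-1}$ for $1\le i\le k$.
- **(G3)** $Z_\ell\le L^{1/2}\bar Z_\ell$ for all $\ell\le2k$, and $Z_\ell\le(1+1/L)\bar Z_\ell$ for $L+L^{1/4}<\ell\le2k$.

**Lemma 8.** *We have $\mathbb P(\mathcal G)\to1$. On $\mathcal G$, for $0\le i,j\le k$ and $\ell=i+j$,*

$$|B_i(u)\cap F_j(v)|\le\kappa_0(\ell)\bar Z_\ell,\qquad|F_i(u)\cap F_j(v)|\le\kappa_0(\ell)\,q\bar Z_\ell,\tag{2}$$

$$|S_i(u)\cap S_j(v)|=O(L^{1/2}q^\ell/n).\tag{3}$$

*Here $\kappa_0(\ell)=L^{1/2}$ for $\ell\le L+2L^{1/4}$, and $\kappa_0(\ell)=1+o(1)$ uniformly for larger $\ell$.*

*Proof.* (G1) fails with probability $O(\delta)$. Lemma 7 and Markov's inequality give (G2) for $i=k$, which implies it for smaller $i$. This argument for (G2) also works under $\mathbb P^*$.

Under (G1), $Z_\ell=0$ for $\ell\le k$. Markov's inequality handles the $O(L^{1/4})$ values $k<\ell\le L+L^{1/4}$, with total failure probability $O(L^{-1/4})$. For each larger $\ell$, Lemma 6 and Chebyshev's inequality give failure probability $O(L^4/\bar Z_\ell)$ on graphs satisfying (F3). These bounds sum to $o(1)$.

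Let $e\in B_i(u)\cap F_j(v)$. Join a geodesic to $u$ through $e$ with a geodesic to $v$. This gives a walk of length $\ell$ from $u$ to $v$ that determines $e$. So there are at most $Z_\ell$ such half-edges.

Now let $e\in F_i(u)\cap F_j(v)$, and choose geodesics from its node to $u$ and to $v$. Neither starts with $e$. Suppose they share exactly $t$ initial edges. By (G1), they separate at a node other than $u$ and $v$. Their remaining parts form a walk of length $\ell-2t$ from $u$ to $v$. Given that walk and $t$, there are at most $(q-1)q^t$ choices for the shared part followed by $e$. Thus

$$|F_i(u)\cap F_j(v)|\le\sum_{t\ge0}(q-1)q^tZ_{\ell-2t}.$$

We have $\sum_{t\ge0}(q-1)q^t\bar Z_{\ell-2t}=q\bar Z_\ell$. If $\ell>L+2L^{1/4}$, the terms with $\ell-2t\le L+L^{1/4}$ contribute $O(L^{1/2}q^{-L^{1/4}/2})\bar Z_\ell$. So (G3) gives (2).

The same argument without $e$ bounds $|S_i(u)\cap S_j(v)|$ by $\sum_tq^tZ_{\ell-2t}$, which gives (3). ∎

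### A.2 Profiles and their codes

A *traced cycle* is a cycle with a starting node and a direction. A cycle of length $m\ge3$ has $2m$ tracings.

A *profile* is a pair of maps $\phi,\psi:\mathbb Z_m\to\{1,\dots,k\}$ that change by at most one at each step. On $\mathcal G$, reading $d(u,\cdot)$ and $d(v,\cdot)$ along a traced cycle of $H$ gives a profile. In it, $f=\phi+\psi$ takes values in $(L\cdot I)\cap(k,2k]$. We call profiles with this property *relevant*.

Extend $\phi$ and $\psi$ to the circle $\mathbb R/m\mathbb Z$. Interpolate linearly between unequal values, and insert a tent of height $\frac12$ between equal values. Both functions then have slopes $\pm1$.

Their local minima, called *valleys*, are the nodes with no lower neighbor on the cycle. Their local maxima, called *peaks*, have heights $p\in\frac12\mathbb Z$ with $p\le k+\frac12$. Define

$$\theta(p)=\frac{(q-1)q^{p-1}}n,\qquad W(\phi)=\prod_{\text{valleys }t\text{ of }\phi}\theta(\phi(t)),\qquad\rho(\phi,\psi)=\frac{q^m}{2m}W(\phi)W(\psi).$$

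For each function, the sum of the peak heights minus the sum of the valley heights is $m/2$. Therefore

$$\rho(\phi,\psi)=\frac1{2m}\prod_{\text{peaks of }\phi\text{ and of }\psi}\theta(p).\tag{4}$$

**Ramps and plateaus.** Let $J\ge2$ be the total number of peaks. List the $2J$ peaks and valleys in cyclic order, putting that of $\phi$ first if two coincide. Each flips one slope. So the arcs between them, which may have length zero, alternate between two kinds.

- On a *plateau* the slopes are opposite, so $f$ is constant. This constant, the *level*, is an integer, because $f$ is an integer at nodes and at edge midpoints.
- On a *ramp* the slopes agree, so $\phi-\psi$ is constant. The low end of a ramp is a valley and its high end is a peak.

Mark one plateau and number the plateaus $1,\dots,J$ from it. Ramp $t$ joins plateau $t$ to plateau $t+1$, cyclically. The *code* records the levels $\ell_t$ and three data for each ramp: its direction $\sigma_t\in\{+,-\}$, the height $p_t$ of its peak, and its *color*, which says whether that peak belongs to $\phi$ or $\psi$. Plateau $t$ is a *summit* if $(\sigma_{t-1},\sigma_t)=(+,-)$. Every code satisfies two conditions.

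- **(C1)** $\sigma_t(\ell_{t+1}-\ell_t)\ge0$ and $2p_t\equiv\ell_{t+1}-\ell_t\pmod2$.
- **(C2)** The two ramps at a summit have different colors.

The congruence holds because ramp $t$ has length $|\ell_{t+1}-\ell_t|/2$ and its low end is a node. Condition (C2) holds because both slopes must flip across a summit.

Fix an integer $R\ge3$ and put $\eta=1/R$. A code or profile is *generic* if:

- $J\le R$, and all peak heights are at least $k-R$;
- all levels lie in $L\cdot(I\cap[1+\eta,2-\eta])$;
- any two levels differ by at least $\eta L$.

Implicit constants in statements about generic profiles may depend on $R$.

**Lemma 9.** *A code determines $m$ and arises from at most $m$ marked profiles. For large $n$, every generic code satisfying (C1) and (C2) arises from exactly $m$, and these have no arcs of length zero.*

*Proof.* On ramp $t$, the value of $\phi-\psi$ is

$$g_t=\pm\big(2p_t-\max(\ell_t,\ell_{t+1})\big),$$

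with the plus sign for color $\phi$. So $(f,\phi-\psi)$ travels at speed 2 around the closed polygon with successive corners $(\ell_t,g_t),(\ell_{t+1},g_t)$. This determines $m$. The only remaining choice is the position in $\mathbb Z_m$ of the low end of ramp 1.

Conversely, form this polygon from a generic code. The quantities $2p_t-\max(\ell_t,\ell_{t+1})$ are positive for large $n$. Consider the plateau at the high end of ramp $t$, and let $g'$ be the value on the other ramp at that plateau.

If the plateau is a summit, then $g'$ and $g_t$ have opposite signs by (C2). Otherwise the other ramp reaches at least $\eta L$ higher, so $|g'|<|g_t|$. In either case the plateau has positive length, and the function named by the color of ramp $t$ decreases along it, away from the ramp. So the peak has the prescribed color.

A plateau at the low end of both its ramps also has positive length. For $J\ge3$ this follows from the separation of the levels, and for $J=2$ from (C2).

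By (C1), both functions are integers at the low end of each ramp. Start time at one such point. Each side has duration in $\frac12\mathbb Z$ and changes each function by plus or minus that duration. Hence both functions are congruent to the time modulo 1 at every corner. It follows that $m$ is an integer, valleys occur at integer times, and peaks at other times are tents.

The values at integer times are at most $k$. They are at least $\eta L$, since $f\ge(1+\eta)L$ and $k\le L$. So the polygon comes from a profile with the given code, and all $m$ rotations are available. ∎

In particular, whether a cycle has a generic profile does not depend on its tracing.

### A.3 Summing the weights

Let $\kappa(\ell)=2L^{1/2}$ for $\ell\le L+3L^{1/4}$, and $\kappa(\ell)=1+\epsilon_n$ otherwise. The nonnegative sequence $\epsilon_n\to0$ is chosen in Lemma 11. For a profile, put $K=\prod_{t=1}^J\kappa(\ell_t)\ge1$.

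**Lemma 10.** *For fixed $R$, the sum $\sum_{\rm generic}\rho$ tends to a finite limit $\mu_R$, and $\mu_R\to\Lambda(xy)$ as $R\to\infty$. If $xy<x_c$, then*

$$\limsup_{n\to\infty}\sum_{\rm relevant}\rho K\le\Lambda(xy).$$

*Proof.* **A generating function.** Let $c_J=\mathbb E\,2^{-s}$, where $s$ counts the local maxima among $J$ independent uniform variables arranged in a circle. Define $e_T$ in the same way for $T$ variables in a row, counting only interior maxima. Cutting the circle at its largest value gives $c_J=e_{J-1}/2$. Splitting the row at its largest value gives

$$e_1=1,\qquad Te_T=2e_{T-1}+\tfrac12\sum_{i=1}^{T-2}e_ie_{T-1-i}\quad(T\ge2).$$

So $Q(z)=1+\sum_{J\ge2}c_Jz^{J-1}$ satisfies $Q'=Q^2-\frac12$ and $Q(0)=1$. The solution is

$$Q(z)=\frac1{\sqrt2}\coth\frac{\zeta-z}{\sqrt2}=1-\frac{D'(z)}{D(z)}.$$

Its nearest pole is $\zeta$. Hence $\sum_{J\ge2}c_Jz^J/J=-\ln D(z)$ for $|z|<\zeta$, and the series diverges at $z=\zeta$. Since $|1-\sqrt q|<1+\sqrt q$, for every $z\ge0$ we obtain

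$$\Lambda(z)=\sum_{J\ge2}\frac{c_J}{2J}\big[(1+\sqrt q)^J+(1-\sqrt q)^J\big]z^J,\tag{5}$$

with both sides infinite when $z\ge x_c$.

**A fixed number of peaks.** The levels of relevant profiles lie in the set $\mathcal L$ of integers in $(k,2k+1]$ that are within distance 1 of $L\cdot I$.

The sum of $\theta(p)$ over integers $p\le k$ is $\delta$. Its sum over $p\in\mathbb Z+\frac12$ with $p\le k+\frac12$ is $\sqrt q\,\delta$. Put $\Theta(h)=\delta$ for even $h$, and $\Theta(h)=\sqrt q\,\delta$ for odd $h$.

Each ramp meets at most one summit. So if $\sigma$ has $s(\sigma)$ summits, exactly $2^{J-s(\sigma)}$ colorings satisfy (C2). Each profile has $J$ markings. By (4) and Lemma 9, the profiles with $J$ peaks contribute to $\sum_{\rm relevant}\rho K$ at most

$$M_J=\frac1{2J}\sum_{\ell\in\mathcal L^J}\ \sum_\sigma2^{J-s(\sigma)}\prod_{t=1}^J\kappa(\ell_t)\,\Theta(\ell_{t+1}-\ell_t),$$

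where $\sigma$ obeys the inequalities in (C1).

Place mass $\kappa(\ell)/L$ at $(\ell/L,\ \ell\bmod2)$ for each $\ell\in\mathcal L$. The levels with $\kappa=2L^{1/2}$ have total mass $O(L^{-1/4})$. So on each parity class this measure converges weakly to half of Lebesgue measure on $I\cap[1,2]$.

Ties have limiting measure zero, and away from ties the levels determine $\sigma$. The sum over parities gives the trace of the $J$th power of $\left(\begin{smallmatrix}1&\sqrt q\\\sqrt q&1\end{smallmatrix}\right)$. Hence $M_J$ tends to the $J$th term of (5) at $z=xy$.

For generic profiles, Lemma 9 makes the count by codes exact. Restricting the heights multiplies each $\Theta$ by $1-q^{-R-1}$. Restricting the levels cuts out a region whose boundary has measure zero, and these regions increase to full measure as $R\to\infty$. So $\mu_R$ exists, and monotone convergence gives $\mu_R\to\Lambda(xy)$.

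**Many peaks.** Suppose $xy<x_c$. Cut the $J$ levels into blocks of $T$ consecutive levels and fewer than $T$ single levels. Drop all constraints on the ramps between blocks. Each such ramp then contributes at most $4\sqrt q\,\delta$, counting both directions and both colors. Thus $M_J\le A_T^{\lfloor J/T\rfloor}A_1^{\,J\bmod T}$, where

$$A_T=4\sqrt q\,\delta\sum_{\ell\in\mathcal L^T}\sum_\sigma2^{T-1-s(\sigma)}\prod_{t\le T}\kappa(\ell_t)\prod_{t<T}\Theta(\ell_{t+1}-\ell_t).$$

Here $\sigma$ has $T-1$ entries and $s$ counts interior summits.

We have $A_1=O(1)$. The same weak convergence gives $\lim_nA_T\le4e_T\big((1+\sqrt q)xy\big)^T$. This tends to zero as $T\to\infty$, because $(1+\sqrt q)xy<\zeta$. So for a suitable fixed $T$ and all large $n$, we have $M_J=O(2^{-J/T})$ uniformly in $J$. Dominated convergence completes the proof. ∎

### A.4 A first-moment bound for every profile

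**Lemma 11.** *For a suitable $\epsilon_n\to0$, the following holds for all large $n$ and every relevant profile, of any length $m$:*

$$\mathbb E^*\big[\mathbf 1_{\mathcal G}\cdot\#\{\text{traced cycles with profile }(\phi,\psi)\}\big]\le q^mW(\phi)W(\psi)K=2m\rho K.$$

*Proof.* We use the following consequence of the tower property. Consider designated steps of a sequential exposure and fixed numbers $p_1,p_2,\dots$. The probability that every step succeeds, with step $t$ having had conditional success probability at most $p_t$, is at most $\prod_tp_t$.

Fix $u$ and $v$. The expected number of traced $m$-cycles avoiding $u$ is

$$\prod_{t=1}^m\frac{rq(n-t)}{rn-2t+1}\le q^m.$$

Condition on the presence of one such cycle $C$, specified by its half-edges. We bound the probability that $C$ has the given profile and $\mathcal G$ holds.

**Distances from $u$.** A valley of $\phi$ of height $i$ must be joined to $F_{i-1}(u)$ by one of its $q-1$ half-edges outside $C$. Take a union bound over the choice of one such *target* half-edge at each valley. Explore from $u$, and begin stage $i-1$ by revealing the partners of the targets of height $i$.

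If the distances from $u$ along $C$ are $\phi$, then $C\subseteq V_u^k$, so only $O(\delta n)$ half-edges are paired at any time. Each target is therefore paired into $F_{i-1}(u)$ with conditional probability at most $(1+o(1))q^{i-1}/n$. The probability of these distances is thus at most $W(\phi)$ times a factor $1+o(1)$ per valley.

**The conditional law.** Now condition only on $C$, on the sets $S_i(u)$ for $i\le k$, and on the sets $B_i=B_i(u)$ for $i\le k$. These data determine whether the distances along $C$ are $\phi$. Write $F_i=F_i(u)$.

A pairing is consistent with the data exactly when it contains $C$ and has the following form. For each $i<k$, it pairs the block $F_i\cup B_{i+1}$ internally, with no pair inside $B_{i+1}$. It pairs the last block, formed by $F_k$ and all half-edges outside $V_u^k$, arbitrarily. The conditional law is uniform on these pairings. It keeps this form as further pairs are revealed.

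**Distances from $v$.** Choose targets at the valleys of $\psi$ and explore from $v$ in the same way. Consider a target $e$ at a valley with $(\phi,\psi)=(i,j+1)$. It succeeds if it is paired into $F_j(v)$.

We bound its conditional success probability on the event that $\mathcal G$ holds, $C$ has the given profile, and all targets succeed. On this event $e$ is unpaired when its turn comes. Every pair revealed so far, including those of $C$, lies inside $V_v^k$.

By (3), for each $h<k$ at most $O(L^{1/2}\delta q^h)=o(q^h)$ half-edges of $F_h$ are already paired. By (G2),

$$rq^h\ge|F_h|\ge|B_{h+1}|\ge(1-L^{-1/2})rq^h.$$

Let $s_h$ and $s_h'$ count the unpaired half-edges in $F_h$ and $B_{h+1}$. Revealing a pair never increases $s_h-s_h'$. Hence $s_h=(1-o(1))rq^h$ and $s_h-s_h'=o(q^h)$, uniformly in $h$. There are three cases.

1. If $e\in B_i$, its partner is uniform among the unpaired elements of $F_{i-1}$. The success probability is at most $|F_{i-1}\cap F_j(v)|/s_{i-1}$.
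2. If $e\in F_i$ with $i<k$, the success probability is at most
$$\frac{|B_{i+1}\cap F_j(v)|}{s_i}+\frac{s_i-s_i'}{s_i}\cdot\frac{|F_i\cap F_j(v)|}{s_i-1}.$$
3. If $e\in F_k$, its partner is uniform among $(1-o(1))rn$ half-edges. At most $rq^j$ of them lie in $F_j(v)$.

Put $\ell=i+j+1$, the level of the plateau at this valley. By (2), in every case the probability is at most

$$(1+o(1))\,\frac{q^j}n\,\max_{\ell-2\le\ell'\le\ell}\kappa_0(\ell').$$

Multiplying over the valleys and summing over the target choices gives $W(\psi)$ times these correction factors.

Each valley is an end of exactly one plateau. Each plateau has at most one valley of $\phi$ and at most one of $\psi$. All error terms above are uniform. So for a suitable $\epsilon_n$, the correction factors from both explorations have product at most $K$. ∎

### A.5 Counting short patterns

Fix $R$. A *pattern* $\tau=(a,b)$ is the restriction of a generic profile to two or three consecutive nodes. There are $O(L^2)$ patterns.

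In a generic profile, peaks have height at least $k-R$. Valleys have height at most $k+\frac12-\eta L/2$, since each is the low end of a ramp. So, up to reversal, each of the sequences $a,b$ has one of the following forms.

- *Plain:* $(j,j+1)$, $(j,j+1,j+2)$ or $(j+1,j,j+1)$.
- *Peaked:* $(h-1,h,h-1)$, $(h,h)$ or $(h-1,h,h)$, with $k-R\le h\le k$.

Since $f\le(2-\eta)L$, one of the two sequences has all entries at most $(1-\eta/2)L+2$. That sequence is plain.

Call a position $t$ of $a$ a *source* if no adjacent entry is smaller. Let $\pi(a)$ be the product, over the sources, of $q^{a_t}/n$ for an end position and $\theta(a_t)$ for a middle position.

Let $n_\tau$ be the number of walks with as many nodes as $\tau$, which is $nr$ or $nrq$. Let $N(\tau)$ count those along which the distances from $u$ and $v$ are $a$ and $b$. Put $N^0(\tau)=n_\tau\pi(a)\pi(b)$. If $i$ and $j$ are the least entries of $a$ and $b$, then

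$$N^0(\tau)=\Omega\big(q^{i+j}/(nL)\big)=\Omega(n^\eta/L).\tag{6}$$

**Lemma 12.** *Whp, uniformly over generic profiles, the sum of $|N(\tau)/N^0(\tau)-1|$ over the $2m$ patterns along the profile is $o(1)$.*

*Proof.* For a walk $P$, let $\mathbf 1_P^a(u)$ indicate that the distances from $u$ along $P$ are $a$. Put $N_u(a)=\sum_P\mathbf 1_P^a(u)$.

A plain sequence $b$ has one source, whose value $j$ is its least entry. Let $w$ be the node of $P$ in that position. Let $Y_P^b(v)$ count the walks of length $j$ from $w$ to $v$ whose first edge is not on $P$. Then $Y_P^b\ge\mathbf 1_P^b$, and regularity gives

$$\sum_vY_P^b(v)=n\pi(b),\qquad\sum_PY_P^b(v)=n_\tau\pi(b).$$

Suppose a walk counted by $Y_P^b(v)$ is the only walk of length at most $j+3$ from $w$ to $v$. Lift it, together with $P$, to the universal covering tree. A shorter route to $v$ from a node of $P$ would give a second lift of $v$ within distance $j+3$ of the lift of $w$. So $\mathbf 1_P^b(v)=1$. At most $2\Delta_{j+3}(w)$ of the walks of length at most $j+3$ from $w$ share their endpoint with another. Hence

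$$\sum_v\big(Y_P^b(v)-\mathbf 1_P^b(v)\big)\le2\Delta_{j+3}(w).\tag{7}$$

**One root, plain sequence.** Let $a$ be plain with least entry $i$. By (7), Lemma 7 and (F1), the quantity $1-N_u(a)/(n_\tau\pi(a))$ is nonnegative with mean $O(q^{i-k}/L)$. By Markov's inequality and a union bound, whp it is at most $L^{-1/2}q^{(i-k)/2}$ for all plain $a$ at once.

**One root, peaked sequence.** There are $O(1)$ peaked sequences. Work under $\mathbb P^*$. By (G2), whp for each $k-R-1\le h\le k$ we have $|F_h(u)|=(1+o(1))rq^h$, and all but $o(q^h)$ nodes of $S_h(u)$ have exactly one half-edge in $B_h(u)$.

Condition on the exploration before stage $h$. Each element of $F_h(u)$ is paired inside $F_h(u)$ with probability $(1+o(1))q^h/n$. So $N_u(h,h)$ and $N_u(h-1,h,h)$ both have conditional mean $(1+o(1))rq^{2h}/n$.

Next condition on the exploration before stage $h-1$. The count $N_u(h-1,h,h-1)$ is the number of ordered pairs of distinct half-edges at an undiscovered node that are both paired into $F_{h-1}(u)$. Its conditional mean is $(1+o(1))nrq(q^{h-1}/n)^2$.

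In each case the mean is $(1+o(1))n_\tau\pi(a)=\Theta(n/L^2)$, and a switching changes the count by $O(1)$. By (F2) and (F1), whp $N_u(a)=(1+o(1))n_\tau\pi(a)$. Both one-root estimates hold for $v$ as well.

**Two roots.** By symmetry, assume that $b$ is plain with least entry $j\le(1-\eta/2)L+2$. Let $i$ be the least entry of $a$, and put

$$N'=\sum_P\mathbf 1_P^a(u)\,Y_P^b(v)\ \ge\ N(\tau).$$

Given $G$ and $u$, its mean is $N_u(a)\pi(b)$. It has the form in Lemma 6, with bounded weights on $O(q^i)$ half-edges. On graphs satisfying (F3), its variance is therefore $O(L^2q^{i+j}/n)$. By (6), this is $O(L^4n^{-\eta})N^0(\tau)^2$.

Given $G$, we have $\mathbf 1_P^a(u)=1$ with probability $O(q^i/n)$, independently of $v$. By (7) and Lemma 7,

$$\mathbb E[N'-N(\tau)]=O(q^{i+2j}/n^2)=O(Ln^{-\eta/2})N^0(\tau).$$

Chebyshev's and Markov's inequalities and a union bound now show that whp, for every pattern,

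$$|N(\tau)-N_u(a)\pi(b)|\le n^{-\eta/8}N^0(\tau).$$

A generic profile has $O(L)$ patterns. Only $O(1)$ of them contain a peaked sequence, and each plain sequence occurs $O(1)$ times. The total relative error is $O(Ln^{-\eta/8})+O(L^{-1/2})+o(1)$. ∎

### A.6 The Poisson limit

**Lemma 13.** *Let $X$ count the cycles with a generic profile. Then $X\Rightarrow\mathrm{Poisson}(\mu_R)$, and whp these cycles are pairwise node-disjoint.*

*Proof.* Give each node $w$ the *label* $(d(u,w),d(v,w))$, and put $U=V_u^k\cap V_v^k$. Let $\mathcal F$ record the roots, all labels, and all pairs with an end outside $U$. For each remaining half-edge, let it also record the label to which that half-edge leads.

A distance function is characterized locally. It vanishes at the root, changes by at most one along edges, and decreases along some edge at every other node where it is finite. So every pairing of the remaining half-edges that respects the recorded labels produces the same $\mathcal F$.

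Under $\mathbb P^*(\cdot\mid\mathcal F)$, that pairing is therefore uniform. In particular, the edges between two distinct labels form a uniform bijection, independently for different pairs of labels. Every edge of a generic profile joins distinct labels.

The counts $N(\tau)$ and the counts in (3) are determined by $\mathcal F$. Fix a sequence of values of $\mathcal F$ satisfying (3) and the estimate of Lemma 12. We compute the $s$th factorial moment of $X$ under $\mathbb P^*(\cdot\mid\mathcal F)$, for fixed $s$.

**Disjoint cycles.** Along a generic profile, let $\tau_t$ be the three-node pattern centered at $t$, and let $\tau_t'$ be the two-node pattern on $t,t+1$. In the following product, the factors from end positions cancel and only the valleys remain:

$$\prod_{t\in\mathbb Z_m}\frac{N^0(\tau_t)}{N^0(\tau_t')}=q^mW(\phi)W(\psi)=2m\rho.\tag{8}$$

To specify a traced cycle, choose an ordered pair of half-edges at a node for each position $t$, in $N(\tau_t)$ ways. Then require consecutive choices to be paired.

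For $s$ cycles there are $O(L)$ positions, and every count is at least $n^{\eta/2}$ by (6). So requiring distinct nodes changes the number of choices by a factor $1-o(1)$. The required pairs are present with probability $(1+o(1))\prod1/N(\tau_t')$. By (8) and Lemmas 10 and 12, the expected number of ordered $s$-tuples of disjoint generic cycles tends to $\mu_R^s$.

**Overlapping cycles.** Suppose $s$ distinct cycles are not pairwise disjoint. Their union has $h\ge1$ *branch nodes*, of degree at least 3.

Given the profiles, the gluing is determined by listing, for each branch node, the positions located there and which of their half-edges coincide. Indeed, these identifications propagate along paths of degree-2 nodes, and a component without branch nodes is just one of the cycles. So there are $L^{O(h)}$ gluings. By Lemma 9 there are $L^{O(1)}$ choices of profiles.

Count the realizations of one gluing as above. Split each edge factor $1/N(\tau')$ into two square roots, one for each end. A node of degree 2 then contributes

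$$\chi_t=\frac{N(\tau_t)}{\sqrt{N(\tau_{t-1}')\,N(\tau_t')}}.$$

With $N^0$ in place of $N$, this is $q$ times one factor from each of the two sequences. That factor is exactly $q^{-1/2}$ for a strictly monotone sequence, and it is $O(1)$ for each of the other forms. At all but $O(1)$ positions both sequences are strictly monotone. By Lemma 12, the product of $\chi_t$ over any set of positions is therefore $O(1)$.

By (3) and (6), a branch node with label $(i,j)$ contributes

$$O\Big(L^{1/2}\,\frac{q^{i+j}}n\Big(\frac{q^{i+j}}{nL}\Big)^{-3/2}\Big)=O(L^2n^{-\eta/2}).$$

The expected number of overlapping tuples is thus at most

$$L^{O(1)}\sum_{h\ge1}\big(L^{O(1)}n^{-\eta/2}\big)^h=o(1).$$

The method of moments gives the Poisson limit under $\mathbb P^*(\cdot\mid\mathcal F)$. The case $s=2$ gives disjointness.

**Simplicity.** Under $\mathbb P^*$, the expected number of self-edges and double edges is $O(1)$. Given the multigraph, each lies inside $V_u^k$ with probability $O(\delta)$. Hence $\mathbb P^*(G[U]\text{ is not simple}\mid\mathcal F)$ tends to zero in probability under $\mathbb P^*$, and also under $\mathbb P$ by (F1).

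The law $\mathbb P(\cdot\mid\mathcal F)$ is $\mathbb P^*(\cdot\mid\mathcal F)$ conditioned on $G[U]$ being simple. So the total variation distance between them tends to zero in probability. Our assumptions on $\mathcal F$ hold whp under $\mathbb P$, by Lemmas 8 and 12. Both conclusions therefore hold under $\mathbb P$. ∎

### A.7 Completing the proof

Generic cycles lie in $H$. By Lemma 13, whp $\beta_1(H)\ge X$, with equality if $H$ has no other cycle.

If $xy\ge x_c$, then $\mu_R\to\infty$ by Lemma 10. Hence $\beta_1(H)\to\infty$ in probability.

Suppose $xy<x_c$. By (F1), Lemmas 8, 10 and 11, and the bound $K\ge1$,

$$\begin{aligned}\mathbb P(H\text{ has a non-generic cycle})&\le o(1)+C_r\Big(\sum_{\rm relevant}\rho K-\sum_{\rm generic}\rho\Big)\\&\le o(1)+C_r\big(\Lambda(xy)-\mu_R\big).\end{aligned}$$

Let $n\to\infty$ and then $R\to\infty$. Since $X\Rightarrow\mathrm{Poisson}(\mu_R)$ and $\mu_R\to\Lambda(xy)$, we obtain $\beta_1(H)\Rightarrow\mathrm{Poisson}(\Lambda(xy))$. ∎

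## References

- I. Benjamini, C. Hoppen, E. Ofek, P. Prałat and N. Wormald. Geodesics and almost geodesic cycles in random regular graphs. *Journal of Graph Theory*, 2011.
- B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European Journal of Combinatorics*, 1980.
- B. Bollobás. Distinguishing vertices of random graphs. *Annals of Discrete Mathematics*, 1982.
- C. Bordenave and P. Caputo. Large deviations of empirical neighborhood distribution in sparse random graphs. *Probability Theory and Related Fields*, 2015.
- D. Cohen-Steiner, H. Edelsbrunner and J. Harer. Extending persistence using Poincaré and Lefschetz duality. *Foundations of Computational Mathematics*, 2009.
- R. C. Entringer. Enumeration of permutations of $(1,\dots,n)$ by number of maxima. *Duke Mathematical Journal*, 1969.
- J. Feng, Y. Chen, F. Li, A. Sarkar and M. Zhang. How powerful are K-hop message passing graph neural networks. *NeurIPS*, 2022.
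- J. Huang and H.-T. Yau. Spectrum of random $d$-regular graphs up to the edge. *Communications on Pure and Applied Mathematics*, 2024.
- E. Lubetzky and Y. Peres. Cutoff on all Ramanujan graphs. *Geometric and Functional Analysis*, 2016.
- E. Mossel and N. Sun. Shotgun assembly of random regular graphs. arXiv:1512.08473, 2015.
- K. Teru, E. Denis and W. Hamilton. Inductive relation prediction by subgraph reasoning. *ICML*, 2020.
- M. Tian and Y. Wang. A limit theorem for the 1st Betti number of layer-1 subgraphs in random graphs. arXiv:1911.00585, 2019.
- N. Wormald. Models of random regular graphs. In *Surveys in Combinatorics*, 1999.
- Z. Yan, T. Ma, L. Gao, Z. Tang and C. Chen. Link prediction with persistent homology: an interactive view. *ICML*, 2021.
- Z. Yan, Q. Zhao, Z. Ye, T. Ma, L. Gao, Z. Tang, Y. Wang and C. Chen. Enhancing graph representation learning with localized topological features. *Journal of Machine Learning Research*, 26, 2025.
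- J. You, E. Heo and J.-H. Jung. PHLP: Sole persistent homology for link prediction – interpretable feature extraction. arXiv:2404.15225, 2024.
- M. Zhang and Y. Chen. Link prediction based on graph neural networks. *NeurIPS*, 2018.
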